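# Exact Social Learning Scaling Law for Tracking Hidden Markov Models with Faulty and Dependent Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of agents tracks a finite-state Markov chain whose jump probabilities are of order ε. For honest agents with conditionally independent observations, adaptive social learning is known to have error probability O(ε log(1/ε)), and the best decentralized constant was left open. We determine that constant in a wider model: the graph is any directed graph, up to f agents send arbitrary messages, and simultaneous observations may be arbitrarily dependent within groups of agents. We assume that the log-likelihood ratios are bounded, that ε, the graph and the marginal likelihoods are known, and that the states remain distinguishable after any 2f other agents are deleted. The optimal worst-case constant is an explicit function of the vertex cuts of the graph. When all transitions are possible, the deletion condition is necessary even for a vanishing worst-case error. We also find the optimal constant for the time-averaged error. It is attained without knowing the faulty agents or the groups, and shows that, to first order, agents that lie cost no more on average than agents that stay silent.**

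***Index Terms*—Social learning, hidden Markov model, rare transitions, Byzantine agents, unknown dependence.**

## I. Introduction and Background

Agents that monitor a changing environment often cannot identify its state alone and must rely on their neighbors. This reliance has two risks. A neighbor may report false information, and several honest neighbors may be repeating the same evidence. This paper determines what these risks cost when the state changes rarely.

The state $\theta_i^\star$ is an irreducible Markov chain on a set $\Theta$ with $H\ge2$ elements, with

$$\mathbb P[\theta_i^\star=\alpha\mid\theta_{i-1}^\star=\beta]=\varepsilon q_{\beta\alpha},\qquad \alpha\ne\beta. \tag{1}$$

Its stationary distribution $p_{\rm stat}$ does not depend on $\varepsilon$. We write $T=\log(1/\varepsilon)$ and $\bar q=\max_\beta\sum_{\alpha\ne\beta}q_{\beta\alpha}$. At time $i$, agent $k\in\{1,\dots,K\}$ observes $x_{k,i}$, which has density $L_k(\cdot|\theta_i^\star)$ on a standard Borel space. Let $D_k(\alpha,\beta)$ be the Kullback–Leibler (KL) divergence of $L_k(\cdot|\alpha)$ from $L_k(\cdot|\beta)$.

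For conditionally independent observations, Khasminskii and Zeitouni [2] showed that the optimal centralized filter has steady-state error probability $(\kappa_c+o(1))\varepsilon T$, where

$$\kappa_c=\sum_{\beta}\sum_{\alpha\ne\beta}\frac{p_{\rm stat}(\beta)\,q_{\beta\alpha}}{\sum_{\ell}D_\ell(\alpha,\beta)}. \tag{2}$$

Khammassi, Bordignon, Matta and Sayed proved that adaptive social learning (ASL) [3] is consistent in this regime [4]. They then bounded its error by $(\kappa+o(1))\varepsilon T$ for an explicit $\kappa$ [1, Theorem 1], and asked for the optimal decentralized constant. Their theorem requires honest agents, independent observations and a strongly connected graph. Honesty is essential for ASL: it pools beliefs geometrically, so one neighbor can dictate an agent's decision.

Related work treats parts of our model. Diffusion filters for honest agents are studied in [5], and the loss due to decentralization for a fixed state in [6], [7]. Social learning of a fixed state with Byzantine agents is treated in [8], [9]. Conditions involving cuts of size $2f$ are familiar from Byzantine agreement [10] and resilient observers [11]. The closest quantitative results concern a single change detected at a fusion center [12], [13], where $K$ identical sensors, $f$ of them compromised, are worth $K-2f$ honest ones. For a single decision under unknown dependence, de Oliveira, Ishii and Lin [14] characterize the optimal rules.

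We strengthen the scaling law of [1] in three ways, under the assumptions of Section II.

1. We replace the upper bound by matching upper and lower bounds, with remainder $O(\varepsilon\sqrt T)$. In the setting of [1], the optimal decentralized constant is $\kappa_c$.
2. We obtain the exact constant on every directed graph, with up to $f$ faulty agents and unknown dependence within groups (Theorem 1). When $f>0$, the topology enters the leading term.
3. We show that the "$2f$ penalty" disappears for the time-averaged error (Theorem 2). To first order, one strategy then matches the best strategy that is told the faulty agents and the groups.

Our strategies are not ASL. They use running consensus [15] and the window-limited tests of Lai [16]. The lower bounds combine Lai's change of measure with the network-doubling argument of Fischer, Lynch and Merritt [17].

## II. Assumptions

The agents are the nodes of a directed graph. At each time, an agent observes, sends one message on each outgoing link, receives its incoming messages, and outputs a decision $\widehat\theta_{k,i}$. It knows the link on which each message arrives and may toss private coins. A *strategy* specifies these operations. Its design may use $\varepsilon$, $f$, the graph and the marginal likelihoods.

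**Assumption 1 (Bounded log-likelihood ratios)** *The functions $\lambda_k^{\alpha\beta}=\log\big(L_k(\cdot|\alpha)/L_k(\cdot|\beta)\big)$ satisfy $|\lambda_k^{\alpha\beta}|\le B$ for some finite $B$.* ■

**Assumption 2 (Dependence within groups)** *There are a partition $\mathcal G$ of the agents into groups and a filtration $(\mathcal H_i)_{i\ge0}$ such that the state path is $\mathcal H_0$-measurable and every $x_{k,i}$ is $\mathcal H_i$-measurable. Given $\mathcal H_{i-1}$, each $x_{k,i}$ has density $L_k(\cdot|\theta_i^\star)$, and the vectors $\{x_{k,i}\}_{k\in G}$, $G\in\mathcal G$, are independent.* ■

Singleton groups give the model of [1]. A single group imposes no independence across agents. The joint law inside a group is unknown and may vary with time and with the past.

**Assumption 3 (Faulty agents)** *An unknown, fixed set $F$ of at most $f$ agents may send arbitrary messages, possibly different ones on different links. These agents may collude, and they know everything except the outcomes of coins not yet tossed. All other agents follow the strategy.* ■

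For a set $S$ not containing $k$, let $R_k(S)$ consist of $k$ and all agents that have a directed path to $k$ after $S$ is deleted.

**Assumption 4 (Identifiability at agent $k$)** *For every $S\not\ni k$ with $|S|\le2f$ and every $\alpha\ne\beta$, some $\ell\in R_k(S)$ has $D_\ell(\alpha,\beta)>0$.* ■

For $f=0$ on a strongly connected graph, this is the global identifiability condition of [1].

Throughout, $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the likelihoods, the graph, $f$ and $q$. Time intervals are sets of integers. A *jump* occurs at $i$ if $\theta_i^\star\ne\theta_{i-1}^\star$.

## III. Resilient Tracking and Markov Chains

A *scenario* consists of an observation law satisfying Assumption 2 and a behavior of the faulty agents. Let $\mathcal S_k=\{F:|F|\le f,\ k\notin F\}$. For $F\in\mathcal S_k$, define

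$$p_{k,i}=\mathbb P[\widehat\theta_{k,i}\ne\theta_i^\star],\qquad p_k(F)=\limsup_{i\to\infty}\ \sup\ p_{k,i}, \tag{3}$$

where the supremum is over scenarios with faulty set $F$. We first introduce the quantities that govern $p_k(F)$, and then the strategy.

### A. Information of a set of agents

For $u\in\mathbb R$, put

$$V_\ell^{\alpha\beta}(u)=\min\{1,e^u\}-\int\min\{L_\ell(x|\alpha),e^uL_\ell(x|\beta)\}\,dx\ \ge0.$$

The area under this curve is $D_\ell(\alpha,\beta)$, by (6) below. For a set $R$ of agents, define

$$\mathcal D_R(\alpha,\beta)=\sum_{G\in\mathcal G:\,G\cap R\ne\emptyset}\ \int_{\mathbb R}\max_{\ell\in G\cap R}V_\ell^{\alpha\beta}(u)\,du. \tag{4}$$

Thus $\max_{\ell\in R}D_\ell\le\mathcal D_R\le\sum_{\ell\in R}D_\ell$, with equality on the right for singleton groups.

Within each $G\cap R$, assign every level $u$ to the agent with the largest $V_\ell^{\alpha\beta}(u)$, breaking ties by smallest index. Let $I_\ell$ be the set of levels assigned to $\ell$. Define the local scores and their sum by

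$$\sigma_{\ell,i}^{R,\alpha\beta}=\int_0^{\lambda_\ell^{\alpha\beta}(x_{\ell,i})}\mathbb 1_{I_\ell}(u)\,du,\qquad z_i^{R,\alpha\beta}=\sum_{\ell\in R}\sigma_{\ell,i}^{R,\alpha\beta}. \tag{5}$$

For a singleton group, the score is the log-likelihood ratio. In all cases $|\sigma_{\ell,i}^{R,\alpha\beta}|\le B$. The identity $V_\ell^{\beta\alpha}(u)=e^uV_\ell^{\alpha\beta}(-u)$ shows that exchanging $\alpha$ and $\beta$ reflects the sets $I_\ell$, so $z_i^{R,\beta\alpha}=-z_i^{R,\alpha\beta}$.

Assigning each binary comparison to its best source is the principle of [14]. The variable $Y$ in the next proof is the likelihood ratio of the Blackwell supremum of the sources [14], [18].

**Lemma 1 (Scores)** *Under Assumptions 1 and 2, for every nonempty $R$ and $\alpha\ne\beta$:*

*(i) $\mathbb E[z_i^{R,\alpha\beta}|\mathcal H_{i-1}]=\mathcal D_R(\alpha,\beta)$ when $\theta_i^\star=\alpha$.*

*(ii) $\mathbb E[\exp(z_i^{R,\alpha\beta})|\mathcal H_{i-1}]\le1$ when $\theta_i^\star=\beta$.*

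*(iii) There are laws $P,Q$ for $\{x_\ell\}_{\ell\in R}$, with independent groups and respective marginals $L_\ell(\cdot|\alpha)$ and $L_\ell(\cdot|\beta)$, such that $|\log(dP/dQ)|\le KB$ and $\mathbb E_P\log(dP/dQ)\le\mathcal D_R(\alpha,\beta)$.*

*Proof:* By independence of the groups, it suffices to treat a set $R$ contained in one group. We omit superscripts, and write $\mathbb E_\alpha,\mathbb E_\beta$ for expectations under any joint laws with the corresponding marginals.

For $r>0$, let $g_\ell(r)=\mathbb E_\beta(e^{\lambda_\ell}-r)_+$, so that $V_\ell(u)=g_\ell(e^u)-(1-e^u)_+$. The function $g=\max_\ell g_\ell$ is convex, equals $1-r$ for $r\le e^{-B}$, and vanishes for $r\ge e^B$. Its negated right derivative is therefore the tail function of a variable $Y\in[e^{-B},e^B]$ with $\mathbb E(Y-r)_+=g(r)$ and $\mathbb EY=1$. The identity

$$y\log y-y+1=\int_0^1(r-y)_+\frac{dr}{r}+\int_1^\infty(y-r)_+\frac{dr}{r}$$

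gives

$$\mathbb E[Y\log Y]=\int_0^\infty\big(g(r)-(1-r)_+\big)\frac{dr}{r}=\mathcal D_R. \tag{6}$$

Let $\chi(u)=\sum_\ell\mathbb 1_{I_\ell}(u)\mathbb 1\{u<\lambda_\ell\}\in\{0,1\}$. Then $z=\int(\chi(u)-\mathbb 1\{u<0\})\,du$. If $u\in I_\ell$, the nonnegative function $g-g_\ell$ vanishes at $e^u$. Outside a countable set of such $u$, both derivatives exist and hence agree, which gives $\mathbb P_\beta[\lambda_\ell>u]=\mathbb P[Y>e^u]$. Moreover, $\mathbb P_\alpha[\lambda_\ell>u]=g_\ell(e^u)+e^u\mathbb P_\beta[\lambda_\ell>u]$. Hence, for almost every $u$,

$$\mathbb E_\beta\chi(u)=\mathbb P[Y>e^u],\qquad\mathbb E_\alpha\chi(u)=\mathbb E[Y\mathbb 1\{Y>e^u\}]. \tag{7}$$

Integration yields $\mathbb E_\alpha z=\mathbb E[Y\log Y]$, which proves (i).

The function $\chi(u)-\mathbb 1\{u<z\}$ has integral zero, and its product with $e^u-e^z$ is nonnegative. Therefore $\int e^u(\chi(u)-\mathbb 1\{u<z\})\,du\ge0$, that is,

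$$e^z-1\le\int e^u\big(\chi(u)-\mathbb 1\{u<0\}\big)\,du.$$

By (7), the right side has $\mathbb E_\beta$-mean $\mathbb EY-1=0$. This proves (ii).

For (iii) we use Strassen's theorem [19]: if integrable $X,Y$ have equal means and $\mathbb E(X-r)_+\le\mathbb E(Y-r)_+$ for all $r$, they admit a coupling with $\mathbb E[Y|X]=X$. We can thus couple each $x_\ell\sim L_\ell(\cdot|\beta)$ with $Y$ so that $\mathbb E[Y|x_\ell]=e^{\lambda_\ell(x_\ell)}$. Make the $x_\ell$ conditionally independent given $Y$. Let $Q$ be the law of $x=\{x_\ell\}$, and set $dP=\mathbb E[Y|x]\,dQ$. Then $P$ has the required marginals and $dP/dQ\in[e^{-B},e^B]$. Jensen's inequality and (6) bound the divergence. ■

### B. The strategy

The network runs one *stream* for each distinct set $R=R_k(S)$ with $k\notin S$ and $|S|\le2f$. Only members of $R$ take part in it. Each $\ell\in R$ divides a unit weight equally among itself and its out-neighbors in $R$, which defines a row-stochastic matrix $A_R=[a_{\ell j}^R]$. For each pair of states, every $j\in R$ computes

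$$v_{j,i}^{R}=\sum_{\ell\in R}a_{\ell j}^R\big(v_{\ell,i-1}^{R}+\sigma_{\ell,i}^{R}-\sigma_{\ell,i-1}^{R}\big),\qquad v_{\ell,0}^R=\sigma_{\ell,0}^R=0. \tag{8}$$

The term in parentheses is the message of $\ell$. A missing or malformed message is read as zero.

Fix $k$ and $R=R_k(S)$. Every member of $R$ reaches $k$ inside $R$, so $A_R$ has a single closed class, which contains $k$ and is aperiodic. Hence $[A_R^n]_{\ell k}$ converges geometrically to a number $\pi_k^R>0$ that does not depend on $\ell$. Put

$$U^{R,\alpha\beta}(s,t]=\frac1{\pi_k^R}\sum_{i\in(s,t]}v_{k,i}^{R,\alpha\beta},\qquad Z^{R,\alpha\beta}(s,t]=\sum_{i\in(s,t]}z_i^{R,\alpha\beta}.$$

If $R\cap F=\emptyset$, summing (8) gives $\sum_{i\le t}v_{k,i}^R=\sum_{i\le t}\sum_\ell[A_R^{t-i+1}]_{\ell k}\sigma_{\ell,i}^R$. Since the scores are bounded, there is then a constant $C_0$ such that

$$|U^{R,\alpha\beta}(s,t]-Z^{R,\alpha\beta}(s,t]|\le C_0\quad\text{for all }0\le s<t. \tag{9}$$

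Agent $k$ does not know which streams are corrupted. It combines any family $\{y^R\}$ of stream statistics through

$$\Gamma_k(y)=\min_{F'\in\mathcal S_k}\ \max_{F''\in\mathcal S_k}\ y^{R_k(F'\cup F'')}.$$

The streams in $\mathcal C=\{R_k(F\cup F'):F'\in\mathcal S_k\}$ contain no faulty agent. Choosing $F''=F$ for the lower bound and $F'=F$ for the upper bound gives

$$\min_{R\in\mathcal C}y^R\le\Gamma_k(y)\le\max_{R\in\mathcal C}y^R. \tag{10}$$

Set $m=\lceil\sqrt T\rceil$, $M=\lceil T^2\rceil$ and $h=T+\sqrt T$. Decisions before time $M$ are arbitrary. For $i\ge M$, agent $k$ forms

$$y_i^{R,\alpha\beta}=U^{R,\alpha\beta}(i-m,i],\qquad w_i^{R,\alpha\beta}=\max_{1\le n\le M}U^{R,\alpha\beta}(i-n,i],$$

and performs two steps.

- *Proposal.* Let $\phi_i$ be the first state $\alpha$, in a fixed order, with $\Gamma_k(y_i^{\alpha\gamma})>0$ for all $\gamma\ne\alpha$. If there is none, take any state.
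- *Verification.* Write $\alpha=\phi_i$ and $\beta=\widehat\theta_{k,i-1}$. Set $\widehat\theta_{k,i}=\alpha$ if $\alpha\ne\beta$ and $\Gamma_k(w_i^{\alpha\beta})\ge h$. Otherwise keep $\beta$.

The strategy does not use the weights $q_{\beta\alpha}$. For $f=0$ on a strongly connected graph there is one stream, and by antisymmetry each message consists of $H(H-1)/2$ numbers, whatever the value of $K$.

### C. The scaling law

Define

$$\mathcal D_k^F(\alpha,\beta)=\min_{F'\in\mathcal S_k}\mathcal D_{R_k(F\cup F')}(\alpha,\beta),\qquad\kappa_k(F)=\sum_\beta\sum_{\alpha\ne\beta}\frac{p_{\rm stat}(\beta)\,q_{\beta\alpha}}{\mathcal D_k^F(\alpha,\beta)}. \tag{11}$$

**Theorem 1 (Exact scaling law)** *Let Assumptions 1–3 hold, with $\mathcal G$ known, and fix an agent $k$.*

*(a) Under Assumption 4, the strategy of Section III-B satisfies, for every $F\in\mathcal S_k$,*

$$p_k(F)\le\kappa_k(F)\,\varepsilon\log\frac1\varepsilon+O\Big(\varepsilon\sqrt{\log\tfrac1\varepsilon}\Big). \tag{12}$$

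*(b) Under Assumption 4, any strategy with $\max_{F'\in\mathcal S_k}p_k(F')\le\varepsilon T^2$, even one that knows $q$, satisfies, for every $F\in\mathcal S_k$,*

$$p_k(F)\ge\kappa_k(F)\,\varepsilon\log\frac1\varepsilon-O\Big(\varepsilon\sqrt{\log\tfrac1\varepsilon}\Big). \tag{13}$$

*In particular, the infimum of $\max_Fp_k(F)$ over all strategies is $\max_F\kappa_k(F)\,\varepsilon T+O(\varepsilon\sqrt T)$.*

*(c) If Assumption 4 fails for a pair with $q_{\beta\alpha}>0$, every strategy has $\max_Fp_k(F)\ge c>0$.*

*Proof of (a):* Steps 1–3 are conditional on $\mathcal H_0$, so the state path is fixed. Their bad events involve only the sums $Z^R$ with $R\in\mathcal C$, on which the faulty agents' messages have no effect.

*Step 1: Basic estimates.* Suppose the state is $\alpha$ on $(s,s+n]$. Let $R\in\mathcal C$, $d=\mathcal D_k^F(\alpha,\beta)>0$ and $b\le nd$. Lemma 1(i) and the Azuma–Hoeffding inequality give

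$$\mathbb P\big[Z^{R,\alpha\beta}(s,s+n]\le b\,\big|\,\mathcal H_s\big]\le\exp\Big(-\frac{(nd-b)^2}{2nK^2B^2}\Big). \tag{14}$$

Call a time $t$ with $\theta_t^\star=\alpha$ *clear* if $Z^{R,\alpha\gamma}(t-m,t]>C_0$ for all $R\in\mathcal C$ and $\gamma\ne\alpha$. By (9), (10) and antisymmetry, we then have $\Gamma_k(y_t^{\alpha\gamma})>0>\Gamma_k(y_t^{\gamma\alpha})$ for all $\gamma\ne\alpha$, so $\phi_t=\alpha$. If the state is constant on $(t-m,t]$, then (14) gives

$$\mathbb P[t\text{ is not clear}\mid\mathcal H_{t-m}]\le\eta:=Ce^{-c\sqrt T}. \tag{15}$$

Call $t$ *$\beta$-safe* if $Z^{R,\gamma\beta}(t-n,t]<h-C_0$ for all $R\in\mathcal C$, $\gamma\ne\beta$ and $n\le M$. By (9) and (10), a decision $\beta$ cannot be abandoned at such a time.

By Lemma 1(ii), $\exp(Z^{R,\gamma\beta})$ has mean at most one over any interval on which the state is $\beta$. Markov's inequality and a union bound yield

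$$\mathbb P[t\text{ is not }\beta\text{-safe}]\le\begin{cases}CMe^{-h},&\text{if the state is }\beta\text{ on }(t-M,t],\\ CMe^{mKB-h}\le\sqrt\varepsilon,&\text{if the state is }\beta\text{ on }(t-M,t-m].\end{cases} \tag{16}$$

In the second case, each of the last $m$ terms is bounded by $KB$.

*Step 2: No recent jump.* Let $N=\lceil T\rceil M$ and suppose the state is $\beta$ on $(i-N,i]$. Split this interval into $\lceil T\rceil$ blocks of length $M$. Call a block $(t-M,t]$ good if $t$ is clear and $Z^{R,\beta\gamma}(t-M,t]\ge h+C_0$ for all $R\in\mathcal C$ and $\gamma\ne\beta$. A good block forces $\widehat\theta_{k,t}=\beta$, whatever the previous decision.

By (14) and (15), each block fails to be good with probability at most $\eta+Ce^{-cM}\le e^{-2}$, given the past. Hence all blocks fail with probability at most $\varepsilon^2$. If some block is good and all times in $(i-N+M,i]$ are $\beta$-safe, the decision at $i$ is $\beta$. Therefore

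$$\mathbb P[\widehat\theta_{k,i}\ne\beta]\le\omega:=\varepsilon^2+CNMe^{-h}=o(\varepsilon). \tag{17}$$

*Step 3: One recent jump.* Suppose the state is $\beta$ on $(s-N,s]$ and $\alpha$ on $(s,s+n]$, where $n\le N$. Put $d=\mathcal D_k^F(\alpha,\beta)$, $n_1=\lceil(h+C_0)/d\rceil$ and $n'=\min\{n,M\}$. Note that $m<n_1<M$. For $n>n_1$, consider these four events:

- $\widehat\theta_{k,s}=\beta$;
- all times in $(s,s+m]$ are $\beta$-safe;
- all times in $(s+m,s+n]$ are clear;
- $Z^{R,\alpha\beta}(s+n-n',s+n]\ge h+C_0$ for all $R\in\mathcal C$.

The first three keep the decision in $\{\beta,\alpha\}$, and the fourth then forces $\widehat\theta_{k,s+n}=\alpha$. By (14)–(17), the error probability at time $s+n$ is at most

$$b_n^{\alpha\beta}:=\omega+m\sqrt\varepsilon+N\eta+C\exp\big(-c(n'-n_1)^2/n'\big).$$

For $n\le n_1$, set $b_n^{\alpha\beta}=1$. Since $N=O(T^3)$,

$$\sum_{n=1}^Nb_n^{\alpha\beta}\le n_1+o(1)+C\sum_{j\ge1}e^{-cj^2/(n_1+j)}=\frac Td+O(\sqrt T). \tag{18}$$

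*Step 4: Averaging over the state path.* Two or more jumps in $(i-2N,i]$ have probability at most $(2N\bar q\varepsilon)^2=o(\varepsilon)$. Every other path is covered by Step 2 or Step 3. Thus, in every scenario and for $i>2N$,

$$p_{k,i}\le o(\varepsilon)+\sum_\beta\sum_{\alpha\ne\beta}\sum_{n=1}^N\mathbb P[\theta_{i-n}^\star=\beta]\,\varepsilon q_{\beta\alpha}\,b_n^{\alpha\beta}.$$

Letting $i\to\infty$ and using (18) proves (12). ■

*Proof of (b):* Fix $F$. For each ordered pair $(\alpha,\beta)$, choose a minimizer $F'$ in (11), which we may take disjoint from $F$. Let $R=R_k(F\cup F')$ and $d=\mathcal D_k^F(\alpha,\beta)$, and take $P,Q$ from Lemma 1(iii). All these objects depend on the pair.

*Step 1: The observation law.* The joint law is selected by a hidden *mode*, which is an ordered pair of distinct states. In mode $(\alpha,\beta)$, the agents of the corresponding set $R$ observe a sample of $P$ if the state is $\alpha$, a sample of $Q$ if it is $\beta$, and independent samples otherwise. Agents outside $R$ observe independently. Given the states and modes, observations at different times are independent.

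A jump from $\beta$ to $\alpha$ sets the mode to $(\alpha,\beta)$. At a time without a jump, the mode is redrawn uniformly with probability $T^{-2}$ and is otherwise kept. Assumption 2 holds, with the modes included in $\mathcal H_0$.

Let $n_0=\lfloor T/\min_{\alpha\ne\beta}\mathcal D_k^F(\alpha,\beta)\rfloor$. Fix a large $i$, a pair with $q_{\beta\alpha}>0$, and $1\le n\le n_0$. Put $s=i-n$. We define two events. In both, the state is $\beta$ on $[i-n_0,s]$, and there is no jump or redraw in $(s+1,i]$.

- In $E_n^{\alpha\beta}$, the state jumps to $\alpha$ at time $s+1$.
- In $\widetilde E_n^{\alpha\beta}$, there is no jump at time $s+1$, and the mode is redrawn as $(\alpha,\beta)$.

Since $n_0=O(T)$, for large $i$ we have

$$\mathbb P[E_n^{\alpha\beta}]\ge(1-C/T)\,\varepsilon\,p_{\rm stat}(\beta)q_{\beta\alpha},\qquad\mathbb P[\widetilde E_n^{\alpha\beta}]\ge cT^{-2}. \tag{19}$$

*Step 2: The attacks.* Every link entering $R$ from its complement $\bar R$ starts in $F\cup F'$. From time $s+1$ on, consider a virtual network made of $R$ and two copies $\bar R^\alpha,\bar R^\beta$ of $\bar R$. Every node follows the strategy, starting from the memory of the corresponding real agent at time $s$.

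The two copies receive independent observations drawn under $\alpha$ and under $\beta$, respectively. Each copy has its own internal links and receives the messages that $R$ sends to $\bar R$. The agents of $R$ hear the members of $F'$ from $\bar R^\alpha$ and the members of $F$ from $\bar R^\beta$. Two scenarios realize this network.

- *Scenario I* has faulty set $F$. These agents follow the strategy until the first jump in $(i-n_0,i]$. If it leads from $\beta$ to $\alpha$, they start simulating $\bar R^\beta$ and send the simulated messages to $R$, while continuing to act honestly toward $\bar R$. On $E_n^{\alpha\beta}$, the real agents of $\bar R$ play the role of $\bar R^\alpha$. This one scenario serves all $n,\alpha,\beta$.
- *Scenario II*, which depends on $n,\alpha,\beta$, has faulty set $F'$. These agents follow the strategy up to time $s$. They then simulate $\bar R^\alpha$ and send the simulated messages to $R$, while acting honestly toward $\bar R$. On $\widetilde E_n^{\alpha\beta}$, the real agents of $\bar R$ play the role of $\bar R^\beta$.

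Compare Scenario I given $E_n^{\alpha\beta}$ with Scenario II given $\widetilde E_n^{\alpha\beta}$. The history up to time $s$ has the same law in both, because the state–mode pair is Markov and nobody has yet deviated. The decision $\widehat\theta_{k,i}$ is the same randomized function of that history and of the observations of $R$ on $(s,i]$. These observations are independent of the history, with law $P^{\otimes n}$ in the first case and $Q^{\otimes n}$ in the second.

*Step 3: Change of measure.* Let $\Lambda_n=\log(dP^{\otimes n}/dQ^{\otimes n})$ and $\tau=T-5\log T$. By Step 2,

$$\mathbb P_{\rm I}[\widehat\theta_{k,i}=\alpha\mid E_n^{\alpha\beta}]\le P^{\otimes n}[\Lambda_n>\tau]+e^\tau\,\mathbb P_{\rm II}[\widehat\theta_{k,i}=\alpha\mid\widetilde E_n^{\alpha\beta}]. \tag{20}$$

For large $i$, the error in Scenario II is at most $2\varepsilon T^2$. On $\widetilde E_n^{\alpha\beta}$ the decision $\alpha$ is wrong, so by (19) the last term of (20) is at most $Ce^\tau\varepsilon T^4=C/T$.

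For $n\le\tau/d$, Lemma 1(iii) and Hoeffding's inequality bound the first term by $\exp\big(-(\tau-nd)^2/(2nK^2B^2)\big)$. These bounds sum to $O(\sqrt T)$. Hence

$$\sum_{1\le n\le\tau/d}\mathbb P_{\rm I}[\widehat\theta_{k,i}\ne\alpha\mid E_n^{\alpha\beta}]\ge\frac Td-O(\sqrt T). \tag{21}$$

The events $E_n^{\alpha\beta}$ are disjoint over all $n,\alpha,\beta$. Weighting (21) by the first bound in (19) and summing over pairs proves (13). The minimax statement follows from (12) and (13), because a strategy violating the hypothesis of (b) has worst-case error above $\varepsilon T^2$. ■

*Proof of (c):* Split the offending set $S$ into disjoint sets $F,F'\in\mathcal S_k$. Every agent of $R=R_k(S)$ has the same likelihood under $\alpha$ and $\beta$. Use independent observations with no modes, take $n_0=\lfloor1/\varepsilon\rfloor$, and apply the attacks above for this pair.

Let $E_n$ be the event that the only jump in $(i-n_0,i]$ leads from $\beta$ to $\alpha$ at time $i-n+1$. Let $\widetilde E$ be the event that the state is $\beta$ throughout $[i-n_0,i]$. For large $i$, we have $\mathbb P[E_n]\ge c_1\varepsilon$ and $\mathbb P[\widetilde E]\ge c_1$, with a constant $c_1>0$.

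The decision now has the same law in Scenario I given $E_n$ as in Scenario II given $\widetilde E$. If the error is at most $c_1/2$ in every Scenario II, then $\mathbb P_{\rm I}[\widehat\theta_{k,i}\ne\alpha|E_n]\ge1/2$ for all $n\le n_0$. The error in Scenario I is then at least $n_0c_1\varepsilon/2\ge c_1/4$. ■

Under the assumptions of [1], we have $f=0$, singleton groups and $R_k(\emptyset)=\{1,\dots,K\}$. Then $\kappa_k(\emptyset)=\kappa_c$ for every agent, which answers the question raised there.

Formula (11) deletes two sets. The set $F$ can conceal a real jump, while the set $F'$ has to be discounted because it could have invented one. By part (b), the second deletion applies even when no agent is actually faulty. We next show that it can be avoided on average over time.

### D. Time-averaged error

Define

$$\bar p_k(F)=\limsup_{n\to\infty}\ \sup\ \frac1n\sum_{i=1}^np_{k,i},\qquad\bar\kappa_k(F)=\sum_\beta\sum_{\alpha\ne\beta}\frac{p_{\rm stat}(\beta)\,q_{\beta\alpha}}{\mathcal D_{R_k(F)}(\alpha,\beta)},$$

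with the same supremum as in (3). Both quantities depend on $\mathcal G$, and $\bar\kappa_k(F)\le\kappa_k(F)$.

**Theorem 2 (Time-averaged scaling law)** *Under Assumptions 1–4, there is a randomized strategy, depending on none of $\mathcal G$, $F$ and $q$, such that for every partition $\mathcal G$ and every $F\in\mathcal S_k$,*

$$\bar p_k(F)\le\bar\kappa_k(F)\,\varepsilon T+O(\varepsilon\sqrt T). \tag{22}$$

*Conversely, every strategy, even one that knows $\mathcal G$, $F$ and $q$, has $\bar p_k(F)\ge\bar\kappa_k(F)\,\varepsilon T-O(\varepsilon\sqrt T)$. This lower bound holds already when the faulty agents are silent.*

The state can be estimated more accurately in hindsight than in real time, so an agent can grade competing trackers without being told the truth. Reducing filtering to prediction with estimated losses is an idea from universal filtering [20].

*Proof:* Run the streams (8) for every partition of the agents.

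*Step 1: Candidates.* For each partition $\mathcal G'$ and each $F'\in\mathcal S_k$, agent $k$ runs a candidate tracker. It is the rule of Section III-B with the scores for $\mathcal G'$, and with $\Gamma_k(y)$ replaced by $y^{R_k(F')}$. Denote the candidates' decisions by $\widehat\theta_i^{\,1},\dots,\widehat\theta_i^{\,J}$. Let $j_*$ be the index of the true pair $(\mathcal G,F)$. For this candidate, the proof of Theorem 1(a) applies with $\mathcal C=\{R_k(F)\}$. Its error is therefore bounded by the right side of (22) for all large $i$, uniformly over scenarios.

*Step 2: Hindsight labels.* Let $\widehat\theta_i^{\,0}$ and $\phi_i^0$ be the decision and the proposal of the full strategy of Section III-B, designed for a single group. Assumption 2 for any partition implies it for a single group, so (15) and (17) apply. Let $\widetilde\theta_i$ be the majority value of

$$\widehat\theta_i^{\,0},\qquad\widehat\theta_{i+N}^{\,0},\qquad\phi_i^0,$$

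chosen arbitrarily if all three differ. This label is available at time $i+N$.

Condition on the state path and let $i>N$. The first vote differs from $\theta_i^\star$ with probability at most $\omega$ if $(i-N,i]$ contains no jump. The same holds for the second vote if $(i,i+N]$ contains none. The third vote is wrong with probability at most $\eta$ if $(i-m,i]$ contains none. A wrong label requires two wrong votes. Distinguishing whether neither, one or both of the two long intervals contain a jump, we get

$$\mathbb P[\widetilde\theta_i\ne\theta_i^\star]\le2\omega+2N\bar q\varepsilon\eta+m\bar q\varepsilon+(N\bar q\varepsilon)^2=O(\varepsilon\sqrt T). \tag{23}$$

*Step 3: Selection.* We use the following consequence of [21, Theorem 2.3]. In round $t$, give each of $J$ candidates a probability proportional to $\exp\big(-\sqrt{8\log J/t}\times\text{its past total loss}\big)$. Then, for every sequence of losses in $[0,1]$ and every $n$, the total weighted loss over $n$ rounds exceeds the total loss of any candidate by at most $2\sqrt{n\log J}$.

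Run this rule separately on each residue class of times modulo $N$, with losses $\mathbb 1\{\widehat\theta_i^{\,j}\ne\widetilde\theta_i\}$. The labels needed at time $i$ are available by then. After receiving its messages, agent $k$ draws a candidate with the current probabilities and outputs that candidate's decision.

By the Cauchy–Schwarz inequality, the total excess loss over the $N$ classes up to time $n$ is at most $2\sqrt{nN\log J}$ on every sample path. Replacing $\widetilde\theta_i$ by $\theta_i^\star$ changes each loss by at most $\mathbb 1\{\widetilde\theta_i\ne\theta_i^\star\}$. Taking expectations gives

$$\sum_{i\le n}p_{k,i}\le\sum_{i\le n}\mathbb P[\widehat\theta_i^{\,j_*}\ne\theta_i^\star]+2\sum_{i\le n}\mathbb P[\widetilde\theta_i\ne\theta_i^\star]+2\sqrt{nN\log J}.$$

Dividing by $n$ and using Step 1 and (23) proves (22).

*Step 4: Converse.* Let the agents of $F$ be silent at all times. Then $\widehat\theta_{k,i}$ is a randomized function of the observations of $R=R_k(F)$. Use the observation law from the proof of Theorem 1(b), with this $R$ for every pair and with $d=\mathcal D_R(\alpha,\beta)$. This scenario does not depend on $i$, and (20) holds with it in place of both Scenarios I and II.

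For each large $i$, either $p_{k,i}>2\varepsilon T^2$ or the derivation of (21) applies. In both cases $p_{k,i}\ge\bar\kappa_k(F)\varepsilon T-O(\varepsilon\sqrt T)$. Averaging over $i$ completes the proof. ■

## IV. Numerical Example

We evaluate the constants for the likelihoods simulated in [1]. There are two states, with $q_{\beta\alpha}=1$ in both directions. Six of ten agents observe a binomial variable with five trials and success probability $0.1$ or $0.4$, and the other four are uninformative. The two KL divergences of an informative agent are about $1.556$ and $1.131$, so such an agent alone has constant $\kappa_1\approx0.763$.

The informative agents have identical curves $V_\ell$. By (4), $\mathcal D_R$ is therefore the single-agent divergence multiplied by the number of groups that have an informative member in $R$. Table I gives the constants for an uninformative agent $k$ on the complete graph. For $f=1$, the faulty agent is informative.

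**TABLE I: Optimal constants.**

| Dependence | $f=0$ | $f=1$: $\kappa_k(F)$ | $f=1$: $\bar\kappa_k(F)$ |
|---|---|---|---|
| Independent agents | 0.127 | 0.191 | 0.153 |
| Three groups, two informative agents in each | 0.254 | 0.382 | 0.254 |
| One group | 0.763 | 0.763 | 0.763 |

The column $f=0$ is the same on every strongly connected graph. With faults, the topology matters. Consider $K\ge3$ independent informative agents on an undirected ring, with $f=1$ and the faulty agent at distance $r$ from $k$. The worst second deletion is the neighbor of $k$ on the opposite side, which leaves $r$ agents connected to $k$, counting $k$ itself. Hence

$$\kappa_k(F)=\frac{\kappa_1}{r},\qquad\bar\kappa_k(F)=\frac{\kappa_1}{K-1}.$$

To first order, a neighbor of the faulty agent gains nothing from cooperation under the worst-case criterion (3). On average over time, it gains the full factor $K-1$.

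## V. Concluding Remarks

With bounded log-likelihood ratios and identifiability after $2f$ deletions, the $\varepsilon\log(1/\varepsilon)$ law of [1] survives faulty agents and unknown dependence, and its optimal constant is (11). For the time-averaged error, only the agents that are actually faulty need to be deleted.

The results hold for a fixed network as $\varepsilon\to0$, and the strategies need $\varepsilon$ and an offline design based on the graph and the marginal likelihoods. The strategy of Theorem 1 uses at most of the order of $K^{2f+1}$ streams for fixed $f$, and that of Theorem 2 repeats them for every partition. We do not know whether the same constants can be attained for $f>0$ with substantially smaller messages.
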